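\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mat}{mat}
\DeclareMathOperator{\Span}{span}

\title{Streaming Semidefinite Programs:\\ An Elementary Proof via One-Sided Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

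\begin{document}
\maketitle

\begin{abstract}
We revisit the streaming solution of semidefinite programs (SDP) with $m$ constraints on an $n\times n$ matrix. Song, Ye and Zhang~\cite{syz23} showed that $O(\sqrt n\log(n/\epsilon))$ passes, $\wt O(m^2+n^2)$ space and $\wt O(\sqrt n(m^{\omega-1}n^2+n^\omega)\log(1/\epsilon))$ time suffice for accuracy $\epsilon$. Their proof rests on a subspace embedding theorem for tensor sketches and on the robust interior point framework. We prove their theorem with neither. Each iteration builds a few random overestimates of the Hessian and follows the one that promises the most progress. A one-line inequality shows that the resulting direction is close to Newton's, and a second one shows that such a direction halves the distance to the central path. The only probability needed is a fourth moment, Markov's inequality and a union bound.
\end{abstract}

\section{Introduction}

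Semidefinite programming is a basic tool of algorithm design, best known for the approximation of max-cut~\cite{gw95}. Interior point methods (IPM) solve it to high accuracy~\cite{nn94}, and a long line of work has reduced their running time~\cite{jkl+20,hjs+22,sz26}. We use the standard form.

\begin{definition}[SDP instance]\label{def:sdp}
An instance consists of symmetric matrices $C,A_1,\dots,A_m\in\R^{n\times n}$ and a vector $b\in\R^m$. It specifies the program
\begin{align*}
\max_{X\succeq 0}\ \langle C,X\rangle\qquad\text{s.t.}\qquad \langle A_i,X\rangle=b_i,\quad\forall i\in[m].
\end{align*}
\end{definition}

An instance has $\Theta(mn^2)$ entries. A streaming algorithm stores far fewer, and instead reads the matrices one after another in several passes. Following work on linear programs~\cite{lsz+20}, Song, Ye and Zhang~\cite{syz23} gave a streaming IPM for SDP that uses $\wt O(m^2+n^2)$ space.\footnote{The notation $\wt O(\cdot)$ hides powers of $\log(mn)$.} Their argument combines two substantial results. The first says that the {\sf TensorSRHT} sketch is a subspace embedding~\cite{akk+20}, which yields a spectral approximation of the Hessian. The second says that an IPM tolerates such an approximation~\cite{jkl+20,hjs+22}. Beretta and Musco~\cite{bm26} recently gave a short proof of the embedding property for a related tensor sketch. It still needs moments of all orders, a truncation and the matrix Chernoff bound, and it replaces only the first result. This suggests the following question.
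\begin{center}
{\it Can the streaming theorem be proved from scratch, without a spectral approximation of the Hessian?}
\end{center}
We show that it can.

\subsection{Our Results}

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:main}]\label{thm:informal}
With probability $1-1/\poly(n)$, an SDP instance can be solved to accuracy $\epsilon$ in $O(\sqrt n\log(n/\epsilon))$ passes, $\wt O(m^2+n^2)$ space and $\wt O(\sqrt n(m^{\omega-1}n^2+n^\omega)\log(1/\epsilon))$ time.
\end{theorem}

The statement is due to~\cite{syz23}, and our contribution is the proof. The proof includes the starting point and the recovery of a primal solution. It covers all $m$ and $n$, and assumes neither strict feasibility nor independent constraints. Apart from the volume bound for nets, it quotes only the cost of dense linear algebra (Fact~\ref{fact:la}).

\subsection{Technique Overview}

Change coordinates so that the current dual slack matrix is $I$. The constraint matrices then span a space $\cB$, and the Newton direction is a matrix $D\in\cB$. One pass gives the linear form $\langle D,\cdot\rangle$ on $\cB$. To find $D$ we would minimize $\|B\|_F^2-2\langle D,B\rangle$ over $B\in\cB$. The obstacle is the form $\|B\|_F^2$, the Hessian, which involves all pairs of constraints.

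Let $Q$ be \emph{any} function with $Q(B)\ge\|B\|_F^2$ on $\cB$, and let $\wt D$ minimize $Q(B)-2\langle D,B\rangle$ over $\cB$. Then
\begin{align}\label{eq:key}
\|\wt D-D\|_F^2\ \le\ Q(\wt D)-2\langle D,\wt D\rangle+\|D\|_F^2\ \le\ Q(D)-\|D\|_F^2 .
\end{align}
So $Q$ has to be accurate at the single point $D$, and may be arbitrarily large elsewhere. We build $Q$ from slightly inflated averages of $(u^\top Bv)^2$ over random sign vectors $u,v$. The hard part of a tensor subspace embedding is the heavy upper tail of these averages. Their lower tail is light because the terms are nonnegative, so each average is an overestimate on all of $\cB$. By Markov's inequality it is also accurate at $D$ with constant probability. We cannot tell which averages are accurate, but \eqref{eq:key} does not need $Q$ to be quadratic. We therefore let $Q$ be the minimum of $O(\log n)$ independent averages.

The IPM needs one more line. In the same coordinates $I-D$ is a feasible primal point, and the new slack is $I+\wt D$. Their product differs from $I$ by $\wt D-D-D\wt D$, which has at most half the norm of $D$. Repeating the step at the end of the path makes the inverse slack nearly feasible, and that is our output.

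Most ingredients have precedents. Sketching the Hessian while keeping the exact gradient is the Hessian sketch of Pilanci and Wainwright~\cite{pw16}. Cama\~no, Epperly, Meyer and Tropp~\cite{cemt25} proposed replacing subspace embeddings by a lower bound together with a bound in expectation, and verified these properties for rank-one sketches. Lemma~\ref{lem:lower} is a crude form of their result and of Oliveira's fourth-moment bound~\cite{o16}. Closest to \eqref{eq:key} is the least-squares bound of Townsend and Wang~\cite[Proposition~3.3]{tw26}, which applies Markov's inequality at one vector and succeeds with constant probability. Taking a minimum of overestimates is the idea of the Count-Min sketch~\cite{cm05}. Our distance to the central path, and its analysis when $\wt D=D$, come from the method of approximate centers~\cite{rv92,hkrt97}. See~\cite{bgp19} for inexact steps, and \cite[Section~16]{sz26} for primal recovery by additional Newton steps. The starting point is a variant of~\cite[Section~9]{jkl+20}. What we add is the use of \eqref{eq:key} with a minimum of sketches, and the resulting short route to the whole theorem.

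\subsection{Open Problems}

\paragraph{Fewer Passes.} The barrier of Song and Zhang~\cite{sz26} needs only $\wt O(\sqrt m\log(1/\epsilon))$ iterations. Does an argument as short as ours give that many passes in $\wt O(m^2+n^2)$ space?

\paragraph{Removing the Logarithms.} Our space bound is $O(n^2+m^2\log^4 n)$. Can one reach $O(n^2+m^2)$ with the same number of passes?

\section{Preliminary}

We write $[k]=\{1,\dots,k\}$ and $\langle A,B\rangle=\tr[A^\top B]$. The spectral, Frobenius and Schatten-$1$ norms of a matrix are $\|A\|$, $\|A\|_F$ and $\|A\|_1$. Orthogonal complements are taken within the symmetric matrices. Space counts stored real numbers. Time counts arithmetic operations, comparisons, scalar square roots and random signs.

\subsection{Fast Linear Algebra}

The exponent of matrix multiplication is an infimum. As usual, we therefore let $\omega\le3$ be any fixed number larger than it.

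\begin{fact}[\cite{bh74,imh82}]\label{fact:la}
In $O(k^\omega)$ time and $O(k^2)$ space one can multiply or invert $k\times k$ matrices, solve a possibly singular $k\times k$ system or find it inconsistent, and factor a symmetric $S$ as $KK^\top$ with $K$ invertible or find that $S\not\succ0$. For $k\le m$, a basis among $m$ vectors of $\R^k$ can be found in $O(mk^{\omega-1})$ time and $O(mk)$ space.
\end{fact}

\subsection{An Auxiliary Program}\label{sec:aux}

We are given $0<\epsilon\le1/2$ and $R>0$ such that some optimal solution has $\|X^*\|\le R$. Dividing $b$ and $X$ by $R$, we may assume $R=1$. Scaling $C$, we may assume $\|C\|_F=1$ or $C=0$. Put $N=n+2$ and $\gamma=\epsilon/(5N^2)$, and define the $N\times N$ matrices
\begin{align*}
\ov A_0=I,\qquad \ov A_i=\diag(A_i,\,0,\,b_i-\tr[A_i])\quad(i\in[m]),\qquad \ov C=\diag(\gamma C,\,0,\,-1).
\end{align*}
Let $\cL=\Span\{\ov A_0,\dots,\ov A_m\}$ and $\cF=I+\cL^\perp$. A symmetric $Y$ with leading $n\times n$ block $X$ and last diagonal entry $\theta$ lies in $\cF$ exactly when
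\begin{align}\label{eq:feas}
\tr[Y]=N,\qquad \langle A_i,X\rangle+\theta\,(b_i-\tr[A_i])=b_i\quad\forall i\in[m].
\end{align}
In particular $Y^*=\diag(X^*,\,N-\tr[X^*],\,0)\succeq0$ lies in $\cF$.

We may assume $m\le N^2$. Otherwise the input fits in $O(m^2)$ space, and we keep at most $N^2$ constraints that give the same $\cL$. This takes time $O(mN^{2\omega-2})=O(m^{\omega-1}N^2)$. Since $\cF$ is unchanged, \eqref{eq:feas} still holds for the discarded constraints.

\begin{definition}[Distance to the central path]\label{def:lambda}
For $S=KK^\top\succ0$, let
\begin{align*}
\lambda(S)=\min_{Y\in\cF}\|I-K^\top YK\|_F=\min_{Y\in\cF}\sqrt{\tr[(I-YS)^2]}.
\end{align*}
The \emph{Newton direction} is $D=I-K^\top YK$ for the minimizing $Y$. For $0\le i\le m$ we also put
\begin{align*}
B_i=K^{-1}\ov A_iK^{-\top},\qquad g_i=\langle\ov A_i,S^{-1}-I\rangle,\qquad \cB=\Span\{B_0,\dots,B_m\}.
\end{align*}
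\end{definition}

The two expressions for $\lambda(S)$ agree because $K^\top YK$ is symmetric and similar to $YS$. The second shows that $\lambda(S)$ does not depend on $K$.

\subsection{Rank-One Sign Sketch}

Fix a constant $c\ge1$. Choose an integer $\ell=O(\log N)$ with $\delta:=\ell e^{-\ell}+0.99^\ell\le N^{-c-5}$, and put
\begin{align*}
s=\big\lceil180000\,\big((m+1)\ln(201N)+\ell\big)\big\rceil=O(m\log N).
\end{align*}

\begin{definition}[Sketch]\label{def:sketch}
Let $p=\max\{N,s\}$ and $q=\lceil N^2/p\rceil$. For $B\in\R^{N\times N}$, let $\mat(B)$ be the $p\times q$ matrix that lists the entries of $B$ column by column, padded with zeros. A \emph{sketch} is the linear map
\begin{align*}
\Pi(B)=\sqrt{1.05/s}\;\big(u_r^\top\mat(B)\,v_r\big)_{r\in[s]}\in\R^s,
\end{align*}
where all $u_r\in\{\pm1\}^p$ and $v_r\in\{\pm1\}^q$ are uniform and independent.
\end{definition}

If $s\le N$ then $\mat(B)=B$. The reshaping matters only for the running time when $s>N$.

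\section{Our Algorithm and Analysis}

Let $\alpha=1/(20\sqrt N)$, $T_0=\lceil\log_{1+\alpha}(20N/\gamma^2)\rceil$ and $T=T_0+\lceil\log_2(1/\gamma)\rceil$. Thus $T=O(\sqrt n\log(n/\epsilon))$. Algorithm~\ref{alg:main} reports failure if it meets $S\not\succ0$ or an inconsistent system.

\begin{algorithm}[!ht]
\caption{Path following with the best of $\ell$ sketches.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{BestOfSketches}{$A_1,\dots,A_m,b,C,\epsilon$}\Comment{Theorem~\ref{thm:main}}
\State $S\gets I-\ov C/10$
\For{$k=1\to T$}
  \State Factor $S=KK^\top$, and compute $K^{-1}$ and $S^{-1}$
  \State Draw fresh independent sketches $\Pi_1,\dots,\Pi_\ell$
  \State First pass: compute $g$, and $Z_j\gets[\Pi_j(B_0)\ \cdots\ \Pi_j(B_m)]$ for $j\in[\ell]$\Comment{Lemma~\ref{lem:cost}}
  \State For each $j\in[\ell]$, find a solution $d^{(j)}$ of $Z_j^\top Z_j\,d^{(j)}=g$
  \State $d\gets$ the $d^{(j)}$ with the largest $g^\top d^{(j)}$\Comment{Lemma~\ref{lem:best}}
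  \State Second pass: $S\gets S+\sum_{i=0}^m d_i\ov A_i$\Comment{Lemma~\ref{lem:newton}}
  \State If $k\le T_0$, set $S\gets(1+\alpha)S$
\EndFor
\State \Return the leading $n\times n$ block $\wh X$ of $S^{-1}$\Comment{Lemma~\ref{lem:output}}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Main Result}

\begin{theorem}[Main result, formal version of Theorem~\ref{thm:informal}]\label{thm:main}
Fix $c\ge1$. Let $0<\epsilon\le1/2$, and suppose that an SDP instance (Definition~\ref{def:sdp}) has an optimal solution $X^*$ with $\|X^*\|\le R$. There is a streaming algorithm that, with probability at least $1-(n+2)^{-c}$, returns $\wh X\succeq0$ with
\begin{align}\label{eq:goal}
\langle C,\wh X\rangle\ge\langle C,X^*\rangle-\epsilon\|C\|R,\qquad
|\langle A_i,\wh X\rangle-b_i|\le\epsilon\,(R\|A_i\|_1+|b_i|)\quad\forall i\in[m].
\end{align}
It makes $O(\sqrt n\log(n/\epsilon))$ passes, uses $O(n^2+m^2\log^4(2n))$ space, and takes time
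\begin{align*}
O\big(\sqrt n\,(n^\omega+m^{\omega-1}n^2\poly\log(2n))\log(1/\epsilon)\big).
\end{align*}
\end{theorem}

Summing \eqref{eq:goal} over $i$ gives the feasibility bound of~\cite{syz23}, without its factor $4n$.

\begin{proof}
{\bf Proof of Space.} By Lemma~\ref{lem:cost}, the space is $O(N^2+\ell(s^2+sN))=O(N^2+\ell^2s^2)$, and $\ell s=O(m\log^2N)$.

{\bf Proof of Passes.} After $O(1)$ passes for the preprocessing of Section~\ref{sec:aux}, there are $2T$ passes.

{\bf Proof of Runtime.} An iteration spends $O(N^\omega)$ on $K^{-1}$ and $S^{-1}$, and $O(mN^2)$ on $g$ and the update of $S$. By Lemma~\ref{lem:cost} and Fact~\ref{fact:la}, the $Z_j$ and $d^{(j)}$ cost $O(\ell(mN^2s^{\omega-2}+s^\omega))$. This is $m^{\omega-1}N^2\poly\log N$, because $m\le N^2$. Now multiply by $T=O(\sqrt n\log N\log(1/\epsilon))$. In the term $N^\omega$, the factor $\log N$ is absorbed by using Fact~\ref{fact:la} with a slightly smaller $\omega$.

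{\bf Proof of Correctness.} Call an iteration \emph{good} if its systems are consistent and $\wt D=\sum_id_iB_i$ satisfies $\|\wt D-D\|_F\le\|D\|_F/4$. Let $t_k=(1+\alpha)^{\min\{k,T_0\}}/10$. We claim that after $k$ good iterations
\begin{align}\label{eq:inv}
S+t_k\ov C\in\cL,\qquad S\succ0,\qquad\lambda(S)\le\tfrac15\cdot2^{-\max\{0,\,k-T_0\}}.
\end{align}
The first condition holds by construction, whatever the vectors $d$ are. The other two hold for $k=0$, since $I\in\cF$ and $\|I-S\|_F=\|\ov C\|_F/10\le1/5$. By Lemma~\ref{lem:newton}, a good step keeps $S\succ0$ and at least halves $\lambda(S)$. If the scaling by $1+\alpha$ follows, then afterwards $\lambda(S)\le(1+\alpha)/10+1/20\le1/5$. This proves the claim. For $k=T$ we have $t_T\ge2N/\gamma^2$ and $\lambda(S)\le\gamma$, so Lemma~\ref{lem:output} gives \eqref{eq:goal}.

{\bf Proof of Success Probability.} By Lemma~\ref{lem:best}, an iteration that starts with $S\succ0$ is good with probability at least $1-\delta$, given the past. If $T\le N^4$, a union bound finishes the proof.

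The case $T>N^4$ occurs only for exponentially small $\epsilon$. To keep $\ell$ independent of $\epsilon$ there, split the iterations into $J=\lceil T/N^4\rceil$ blocks of length at most $N^4$, and test \eqref{eq:inv} exactly after each block. For the test, compute the matrix $H_{ij}=\langle B_i,B_j\rangle=\langle S^{-1}\ov A_iS^{-1},\ov A_j\rangle$ one row at a time. By Lemma~\ref{lem:newton}(a), $\lambda(S)^2=g^\top d$ for any solution of $Hd=g$. The test uses $O(m)$ passes, $O(m^2+N^2)$ space and $O(mN^\omega+m^2N^2)$ time, all within the budget of $N^4$ iterations. If the block reports failure or the test fails, repeat the block from its saved initial $S$. Allow $2J$ attempts in total, which is at most $4T$ iterations. The expected number of failed attempts is at most $2JN^4\delta$. So more than $J$ of them fail with probability at most $2N^4\delta\le N^{-c}$.
\end{proof}

\subsection{Inexact Newton Step}

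\begin{lemma}\label{lem:newton}
Let $S=KK^\top\succ0$, with $D,B_i,g_i,\cB$ as in Definition~\ref{def:lambda}. Then:
\begin{itemize}
\item[(a)] $D\in\cB$, and $\langle D,B_i\rangle=g_i$ for all $i$.
\item[(b)] Suppose that $\lambda(S)\le1/5$ and that $\wt D=\sum_id_iB_i$ satisfies $\|\wt D-D\|_F\le\|D\|_F/4$. Then $S'=S+\sum_id_i\ov A_i$ is positive definite, and $\lambda(S')\le\lambda(S)/2$.
\item[(c)] $\lambda((1+\alpha)S)\le(1+\alpha)\lambda(S)+\alpha\sqrt N$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For symmetric $M$ we have $\langle K^\top MK,B_i\rangle=\langle M,\ov A_i\rangle$, so $K^\top\cL^\perp K=\cB^\perp$. As $Y$ ranges over $\cF$, the matrix $I-K^\top YK$ therefore ranges over $(I-K^\top K)+\cB^\perp$. The shortest element $D$ of this set is the orthogonal projection of $I-K^\top K=K^\top(S^{-1}-I)K$ onto $\cB$. Hence $\langle D,B_i\rangle=\langle S^{-1}-I,\ov A_i\rangle=g_i$.

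(b) Write $\lambda=\lambda(S)=\|D\|_F$. Since $\|\wt D\|_F\le5\lambda/4\le1/4$, we have $S'=K(I+\wt D)K^\top\succ0$. Take $Y\in\cF$ with $K^\top YK=I-D$. Then $YS'=K^{-\top}(I-D)(I+\wt D)K^\top$, so $I-YS'$ is similar to $D-\wt D+D\wt D$. Every real square matrix has $\tr[M^2]\le\|M\|_F^2$, and thus
\begin{align*}
\lambda(S')\le\|D-\wt D+D\wt D\|_F\le\lambda/4+\lambda/4.
\end{align*}

(c) Use the same $Y$ and the factor $\sqrt{1+\alpha}\,K$. We get $I-(1+\alpha)K^\top YK=(1+\alpha)D-\alpha I$.
\end{proof}

\subsection{Best of Several Overestimates}

\begin{lemma}\label{lem:lower}
Let $\cB\subseteq\R^{N\times N}$ be a subspace of dimension at most $m+1$, and let $\Pi$ be a sketch. Then:
\begin{itemize}
\item[(a)] $\E\|\Pi(B)\|_2^2=1.05\,\|B\|_F^2$ for every $B$.
\item[(b)] With probability at least $1-e^{-\ell}$, we have $\|\Pi(B)\|_2\ge\|B\|_F$ for all $B\in\cB$.
\end{itemize}
\end{lemma}

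\begin{proof}
Fix $B$ with $\|B\|_F=1$. Let $M=\mat(B)$ have rows $M_a$, and let $\xi=(u^\top Mv)^2$ for independent sign vectors $u,v$. Expanding the powers shows that $\E(u^\top x)^2=\|x\|_2^2$ and $\E(u^\top x)^4\le3\|x\|_2^4$ for fixed $x$. Hence $\E\xi=\E\|Mv\|_2^2=1$, which proves (a). By the Cauchy--Schwarz inequality,
\begin{align*}
\E\xi^2\le3\E\|Mv\|_2^4=3\sum_{a,a'}\E\big[(M_av)^2(M_{a'}v)^2\big]\le9\sum_{a,a'}\|M_a\|_2^2\|M_{a'}\|_2^2=9.
\end{align*}
Since $\xi\ge0$, for $h>0$ we have $\E e^{-h\xi}\le1-h+9h^2/2\le e^{-h+9h^2/2}$. For independent copies $\xi_1,\dots,\xi_s$ and $h=1/900$, Markov's inequality gives
\begin{align*}
\Pr[\xi_1+\dots+\xi_s\le0.99s]\le e^{s(-0.01h+9h^2/2)}=e^{-s/180000}\le(201N)^{-(m+1)}e^{-\ell}.
\end{align*}
By comparing volumes, the unit sphere of $\cB$ has a $\frac1{100N}$-net of at most $(201N)^{m+1}$ points. So with probability at least $1-e^{-\ell}$, every net point has $\|\Pi(B)\|_2^2\ge1.05\cdot0.99$.

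For any $B'$, the number $u_r^\top\mat(B')v_r$ is a signed sum of the $N^2$ entries of $B'$. Hence $\|\Pi(B')\|_2\le\sqrt{1.05}\,N\|B'\|_F$ always. By the triangle inequality, every $B$ on the unit sphere of $\cB$ then has $\|\Pi(B)\|_2\ge\sqrt{1.05}\,(\sqrt{0.99}-0.01)>1$.
\end{proof}

\begin{lemma}\label{lem:best}
Consider an iteration of Algorithm~\ref{alg:main} that starts from a fixed $S\succ0$. With probability at least $1-\delta$, its $\ell$ systems are consistent and $\wt D=\sum_id_iB_i$ satisfies $\|\wt D-D\|_F\le\|D\|_F/4$.
\end{lemma}

\begin{proof}
Let $Q(B)=\min_{j\in[\ell]}\|\Pi_j(B)\|_2^2$. By Lemma~\ref{lem:lower}(a) and Markov's inequality, each of the independent events $\|\Pi_j(D)\|_2^2>\frac{17}{16}\|D\|_F^2$ has probability at most $1.05\cdot\frac{16}{17}<0.99$. Together with Lemma~\ref{lem:lower}(b), this shows that with probability at least $1-\ell e^{-\ell}-0.99^\ell=1-\delta$,
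\begin{align*}
Q(B)\ge\|B\|_F^2\quad\forall B\in\cB,\qquad\qquad Q(D)\le\tfrac{17}{16}\|D\|_F^2.
\end{align*}
Assume both. For $B=\sum_ix_iB_i$ we have $\Pi_j(B)=Z_jx$, and $\langle D,B\rangle=g^\top x$ by Lemma~\ref{lem:newton}(a). If $Z_jx=0$, then $B=0$ and so $g^\top x=0$. Thus $g$ is orthogonal to the kernel of $Z_j^\top Z_j$, and the $j$-th system is consistent.

Any solution $d^{(j)}$ minimizes $\|Z_jx\|_2^2-2g^\top x$, and the minimum is $-g^\top d^{(j)}$. The algorithm picks the smallest of these $\ell$ minima, so $\wt D$ minimizes $Q(B)-2\langle D,B\rangle$ over $\cB$. Since $D\in\cB$,
\[
\|\wt D-D\|_F^2\le Q(\wt D)-2\langle D,\wt D\rangle+\|D\|_F^2\le Q(D)-\|D\|_F^2\le\|D\|_F^2/16.\qedhere
\]
\end{proof}

\subsection{Fast Sketching}

\begin{lemma}\label{lem:cost}
Given $K^{-1}$ and a sketch $\Pi$, the vectors $\Pi(B_0),\dots,\Pi(B_m)$ can be computed in one pass and $O(mN^2s^{\omega-2}+s^\omega)$ time. The space is $O(s^2+sN)$, plus $O(N^2)$ that all sketches can share.
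\end{lemma}

\begin{proof}
Let $U\in\R^{s\times p}$ have rows $u_r^\top$. It suffices to compute the columns of $U\mat(B_i)$. Indeed, if the $a$-th column is $x$, we add $\sqrt{1.05/s}\,x_r(v_r)_a$ to $\Pi(B_i)_r$ for each $r$, and discard $x$.

{\bf Case $s\le N$.} Evaluate $U\mat(B_i)=((UK^{-1})\ov A_i)K^{-\top}$ from left to right. Cut into $s\times s$ blocks, each product takes $O((N/s)^2s^\omega)$ time.

{\bf Case $s>N$.} Form $B_i$ in time $O(N^\omega)=O(N^2s^{\omega-2})$, and feed the $q$ columns of $\mat(B_i)$ into a buffer. Whenever the buffer holds $s$ columns, and at the end of the pass, multiply it by the $s\times s$ matrix $U$ and empty it. Each product takes $O(s^\omega)$ time. As $s\ge m+1$, there are $\lceil(m+1)q/s\rceil\le(m+1)N^2/s^2+2$ of them.

In both cases $p\le s+N$ and $q\le N$, so the signs, the products and the output fit in $O(s^2+sN)$ space.
\end{proof}

\subsection{Primal Solution}

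\begin{lemma}\label{lem:output}
In the setting of Section~\ref{sec:aux}, assume that
\begin{itemize}
\item $S\succ0$ and $\lambda(S)\le\gamma$;
\item $S+t\ov C\in\cL$ for some $t\ge2N/\gamma^2$.
\end{itemize}
Then the leading $n\times n$ block $\wh X\succ0$ of $S^{-1}$ satisfies \eqref{eq:goal}.
\end{lemma}

\begin{proof}
Let $Y=K^{-\top}(I-D)K^{-1}\in\cF$ be the minimizer in Definition~\ref{def:lambda}, with $X$ and $\theta$ as in \eqref{eq:feas}. Since $\|D\|\le\gamma\le1/2$, we have $\frac12S^{-1}\preceq Y\preceq2S^{-1}$. Hence $Y\succ0$, $\langle S,Y\rangle\le2N$ and $\|S^{-1}\|\le2\tr[Y]=2N$. It follows that
\begin{align*}
\|\wh X-X\|_F\le\|K^{-\top}DK^{-1}\|_F\le\|S^{-1}\|\,\|D\|_F\le2N\gamma.
\end{align*}
Next, $Y-Y^*\in\cL^\perp$ is orthogonal to $S+t\ov C$, and $\langle S,Y^*\rangle\ge0$. Therefore
\begin{align*}
\gamma\langle C,X^*-X\rangle+\theta=\langle\ov C,Y^*-Y\rangle=\langle S,Y-Y^*\rangle/t\le2N/t\le\gamma^2.
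\end{align*}
As $\theta\ge0$, this gives $\langle C,X^*-X\rangle\le\gamma$. Both $X$ and $X^*$ are positive semidefinite with trace at most $N$, so $|\langle C,X^*-X\rangle|\le2N$. The same inequality then gives $\theta\le3N\gamma$.

If $C=0$ the objective bound is trivial. Otherwise $\|C\|_F=1$, so $\|C\|\ge1/\sqrt n$ and
\begin{align*}
\langle C,X^*-\wh X\rangle\le\gamma+2N\gamma\le\epsilon/N\le\epsilon\|C\|.
\end{align*}
Finally, \eqref{eq:feas} and $5N\gamma\le\epsilon$ give
\[
|\langle A_i,\wh X\rangle-b_i|\le2N\gamma\|A_i\|_1+\theta\,(|b_i|+\|A_i\|_1)\le\epsilon\,(\|A_i\|_1+|b_i|).\qedhere
\]
\end{proof}

\end{document}
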